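\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\title{`Less Than One'-Shot Learning on a Quarter Circle:\\ A Short Proof That Two Samples Separate N Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nearest-neighbor classifier with hard labels needs a stored sample for every class it predicts. Soft labels lift this restriction: Sucholutsky and Schonlau proved that their distance-weighted classifier, SLaPkNN, can separate any finite number of classes with two prototypes. They obtain their labels by solving a system of linear constraints. We give a proof with no system to solve and no label differences to compute. Each class is assigned an angle, one prototype stores the cosines, and the other stores the sines. By the subtraction formula for the cosine, the classifier then rounds an angle to the nearest class. The labels are probabilistic and symmetrical, the prototypes may be any two distinct points, and the proof determines the whole decision landscape. The same identity shows that two prototypes can separate any finite set of prescribed points, collinear or not.
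\end{abstract}

\section{Introduction}

Labelled examples are expensive, so it is natural to ask how few of them a classifier needs. One-shot learning brings the count down to one per class~\citep{feifei}. \citet{ss} went further with `less than one'-shot learning (LO-shot learning), in which classes outnumber examples and each example carries a \textit{soft label} that spreads its weight over several classes. Their main theorem says that the gap can be arbitrarily large: for every $n$, a soft-label version of k-Nearest Neighbors (kNN) separates $n$ classes with only two prototypes.

In this paper, we derive that theorem from one trigonometric identity. As an analogy, picture a compass needle pulled east by one magnet and north by another. As the relative strength of the magnets changes, the needle sweeps through a quarter circle, and the dial beneath it can carry as many marks as we like. The prototypes are the magnets, their inverse distances to the target point are the strengths, and the classes are the marks. If the labels list the coordinates of the marks, then the score of a class is proportional to the cosine of the angle between its mark and the needle. The nearest mark wins, and so every class wins somewhere.

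Three sections and an appendix follow. We first review earlier work and the origins of the ideas we use. We then state the main theorem with our labels, compare them with the original labels, and extend the construction to prescribed points. We close with a discussion of what remains open. The appendix contains all proofs, beginning with the one-paragraph proof of the main theorem.

\section{Related Work}

\citet{ss} introduced the classifier studied here, which combines soft labels with the inverse distance weighting of \citet{shepard}. The main theorem is theirs. They find labels for three and then four classes by solving linear constraints, imposing symmetry and setting one entry to zero, and they extend this reasoning to a formula for $n$ classes. Their full proof is in a supplement that we were unable to consult, so our account of it rests on their main text. To make the comparison concrete, we include the shortest verification of their formula that we could find (Proposition~\ref{prop:intervals}). \citet{oneline} compute labels for unevenly spaced classes along a line by constrained optimization, and \citet{singh} apply that method, along with a gradient-based variant, to language tasks. We know of no other published proof of the theorem.

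The geometry we use is familiar from linear classifiers. Without a bias term, a class whose weight vector lies in the interior of the convex hull of the others can never have the highest score~\citep{cover,demeter}. \citet{grivas} search for an input at which a given class wins, and their first guess is the class's own weight vector. For distinct unit vectors this guess always succeeds, a standard consequence of the Cauchy--Schwarz inequality. Unit weight vectors with many more classes than dimensions are studied by \citet{jiang}.

The same fact appears in forecasting, where it shows that the spherical scoring rule is strictly proper~\citep[see][]{gneiting}. Up to scale, our labels are the spherical scores of $n$ binary forecasts, while the original labels are an affine image of the quadratic scores of \citet{brier}. None of this geometry is new. Our contribution is to treat the two-prototype rule as a linear classifier on a quadrant, where this geometry proves the theorem and a reflection makes both labels probabilistic. Our proofs do not invoke any cited result.

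\section{`Less Than One'-Shot Learning}

We work in a Euclidean space of any positive dimension with distance $d$, and we write $n\geq1$ for the number of classes. Definitions~\ref{def:label} and~\ref{def:rule} restate those of \citet{ss} in the case we need.

\subsection{Definitions}

\begin{definition}\label{def:label}
A \textbf{soft-label prototype} is a point together with a label in $\mathbb{R}^n$. The label is \textbf{probabilistic} if its entries are non-negative and sum to one. Two labels $y_1,y_2$ are \textbf{symmetrical} if $y_{1,i}=y_{2,n+1-i}$ for all $i$.
\end{definition}

\begin{definition}\label{def:rule}
Let $(x_1,y_1)$ and $(x_2,y_2)$ be prototypes with $x_1\neq x_2$. For a target point $x\notin\{x_1,x_2\}$, put $d_1=d(x,x_1)$ and $d_2=d(x,x_2)$. The \textbf{distance-weighted soft-label prototype kNN (SLaPkNN)} rule with $k=2$ gives class $i$ the score
\[
Y^*_i=\frac{y_{1,i}}{d_1}+\frac{y_{2,i}}{d_2}
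\]
and predicts the class with the highest score.
\end{definition}

\begin{definition}\label{def:separate}
A class \textbf{wins} at $x$ if its score there is strictly higher than every other score. The rule \textbf{separates $n$ classes} if each of the $n$ classes wins on a non-empty open set.
\end{definition}

Under Definition~\ref{def:separate}, no class can owe its region to a tie-breaking convention.

\subsection{Two Probabilistic Prototypes and SLaPkNN with $k=2$}

\subsubsection{Angle Partitioning}

We begin with three classes as an illustration. Cutting a right angle into three equal parts gives the midpoints $15^\circ$, $45^\circ$ and $75^\circ$. Their cosines and sines, scaled to sum to one, are
\[
y_1=\tfrac12\bigl(1,\ \sqrt3-1,\ 2-\sqrt3\bigr),\qquad
y_2=\tfrac12\bigl(2-\sqrt3,\ \sqrt3-1,\ 1\bigr).
\]
The prediction changes from the first class to the second where $d_1/d_2=\tan30^\circ$, and from the second to the third where $d_1/d_2=\tan60^\circ$. The same recipe works for every $n$.

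\begin{theorem}[Main Theorem]\label{thm:main}
For every integer $n\geq1$ and any two distinct points $x_1,x_2$, there are symmetrical probabilistic labels $y_1,y_2$ such that SLaPkNN with $k=2$, fitted on $(x_1,y_1)$ and $(x_2,y_2)$, separates $n$ classes.
\end{theorem}

The labels used in the proof are
\begin{equation}\label{eq:labels}
y_{1,i}=\frac{\cos\theta_i}{Z},\qquad
y_{2,i}=\frac{\sin\theta_i}{Z},\qquad\text{where}\quad
\theta_i=\frac{(2i-1)\pi}{4n},\quad Z=\sum_{j=1}^n\cos\theta_j .
\end{equation}
The proof also gives the full decision landscape. Class $i$ wins exactly where
\[
\frac{(i-1)\pi}{2n}<\arctan\frac{d_1}{d_2}<\frac{i\pi}{2n}.
\]
Each boundary is a level set of $d_1/d_2$. In the plane this is a circle of Apollonius, or the perpendicular bisector of the prototypes when the ratio is one.

\subsubsection{Interval Partitioning}

Our labels give the classes equal angles, whereas the original labels give them equal lengths along the segment between the prototypes. Equal lengths are not part of the statement of the main theorem, but for completeness we verify the original labels too.

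\begin{proposition}[Labels of \citealp{ss}]\label{prop:intervals}
Let $n\geq2$ and $S=\sum_{j=1}^{n-1}j^2$. The labels\footnote{The original formula prints the mirrored index as $n-i$. Its worked examples use $n+1-i$, as we do.}
\[
y_{1,i}=y_{2,n+1-i}=\frac1S\sum_{j=i}^{n-1}j,\qquad i=1,\dots,n,
\]
are probabilistic, and class $i$ wins wherever $i-1<nd_1/(d_1+d_2)<i$.
\end{proposition}

This proposition is not used in the proof of Theorem~\ref{thm:main}, and comparing the two proofs shows what the angles save. The interval approach must first find its formula. Even with the formula in hand, our verification computes the differences of both labels, locates the point where each pair of consecutive classes ties, and chains these comparisons to handle non-adjacent classes. The case $n=1$, where $S=0$, has to be set aside. With angles, one identity compares all classes at once, for every $n\geq1$. Nothing needs tuning, since any $n$ distinct angles in $(0,\pi/2)$ placed symmetrically about $\pi/4$ would serve.

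\subsection{Other Results}

Theorem~\ref{thm:main} lets the construction decide where the classes lie. In applications their locations are given, and the method of \citet{oneline} begins by grouping them into roughly collinear sets. For classes that are sufficiently concentrated, we can instead read the angles off the data.

\begin{proposition}\label{prop:points}
For any distinct points $p_1,\dots,p_n$, there are two prototypes with probabilistic labels such that, under SLaPkNN with $k=2$, each class $i$ wins on a neighborhood of $p_i$.
\end{proposition}

Here the prototype positions depend on the points, and we give no lower bound on the size of the neighborhoods.

\subsection{Robustness}

\citet{ss} measure confidence by the gap between the two highest scores. By this measure, our labels and theirs are comparable at the middle of each class. Let $n\geq2$, $w=1/d_1+1/d_2$ and $r=(1/d_1^2+1/d_2^2)^{1/2}$. By equation~\eqref{eq:key} in the appendix, the labels~\eqref{eq:labels} have gap
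\[
\frac rZ\Bigl(1-\cos\frac{\pi}{2n}\Bigr)
\]
where $\arctan(d_1/d_2)=\theta_i$. By equation~\eqref{eq:difference}, the original labels have gap $w/(2S)$ where $nd_1/(d_1+d_2)=i-\frac12$. We have $w/\sqrt2\leq r\leq w$, and $2Z=\sum_j(\cos\theta_j+\sin\theta_j)$ lies between $n$ and $2n$. Both gaps are therefore of order $w/n^3$.

\section{Conclusion}

We have shown that the main theorem of LO-shot learning follows from the subtraction formula for the cosine. Two prototypes turn each target point into an angle, and soft labels can divide the range of that angle into any finite number of parts. This view also shows a limitation. Whatever the labels, a two-prototype prediction depends only on $d_1/d_2$, so points that share this ratio cannot be told apart. A natural next step is to choose prototype positions that keep the angles of real, spread-out classes well apart, and to determine how many more prototypes are needed when no such positions exist.

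\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main} (Main Theorem)}]
Cut $(0,\pi/2)$ into $n$ equal open intervals with midpoints $\theta_1<\dots<\theta_n$. Since $\theta_{n+1-i}=\pi/2-\theta_i$, the positive numbers $\sin\theta_i$ are the numbers $\cos\theta_i$ in reverse order. Dividing by their common sum $Z$ gives symmetrical probabilistic labels $y_{1,i}=(\cos\theta_i)/Z$ and $y_{2,i}=(\sin\theta_i)/Z$. For a target point, write $(1/d_1,1/d_2)=(r\cos\varphi,\,r\sin\varphi)$ with $r>0$ and $0<\varphi<\pi/2$. Then
\begin{equation}\label{eq:key}
Y^*_i=\frac rZ\,(\cos\varphi\cos\theta_i+\sin\varphi\sin\theta_i)=\frac rZ\cos(\varphi-\theta_i).
\end{equation}
This decreases strictly with $|\varphi-\theta_i|$, so class $i$ wins exactly when $\theta_i$ is the unique midpoint nearest to $\varphi$, that is, when $\varphi$ lies in the $i^{th}$ interval. The angle $\varphi=\arctan(d_1/d_2)$ is continuous in the target point and takes every value in $(0,\pi/2)$ on the open segment from $x_1$ to $x_2$. Hence every class wins on a non-empty open set.
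\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:intervals}}]
The entries are non-negative. Each $j\in\{1,\dots,n-1\}$ occurs in exactly $j$ of the sums defining $y_1$, so both labels sum to one. For $1\leq m<n$ we have
\[
y_{1,m+1}-y_{1,m}=-\frac mS,\qquad
y_{2,m+1}-y_{2,m}=y_{1,n-m}-y_{1,n-m+1}=\frac{n-m}{S}.
\]
With $s=nd_1/(d_1+d_2)$, it follows that
\begin{equation}\label{eq:difference}
Y^*_{m+1}-Y^*_m=\frac1S\Bigl(\frac{n-m}{d_2}-\frac m{d_1}\Bigr)
=\frac1S\Bigl(\frac1{d_1}+\frac1{d_2}\Bigr)(s-m).
\end{equation}
If $i-1<s<i$, this is positive for $m<i$ and negative for $m\geq i$. The scores therefore increase strictly up to class $i$ and decrease strictly after it.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:points}}]
Choose $x_1$ different from all $p_i$ and off the finitely many hyperplanes that perpendicularly bisect pairs of them. The distances $d(p_i,x_1)$ are then positive and distinct. Put $x_2=x_1+Re$ for a fixed unit vector $e$. As $R\to\infty$,
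\[
R\,\frac{d(p_i,x_1)}{d(p_i,x_2)}\longrightarrow d(p_i,x_1).
\]
So for large $R$ the point $x_2$ differs from all $p_i$, and the angles $\theta_i=\arctan\bigl(d(p_i,x_1)/d(p_i,x_2)\bigr)$ are distinct elements of $(0,\pi/2)$. Set
\[
y_{1,i}=\frac{\cos\theta_i}{n}+\alpha,\qquad y_{2,i}=\frac{\sin\theta_i}{n}+\beta,
\]
with the constants $\alpha,\beta$ chosen to make each label sum to one. Both constants are non-negative because sines and cosines are at most one, so the labels are probabilistic. With $r$ and $\varphi$ as in~\eqref{eq:key},
\[
Y^*_j=\frac rn\cos(\varphi-\theta_j)+\frac{\alpha}{d_1}+\frac{\beta}{d_2},
\]
and the last two terms do not depend on $j$. At $p_i$ we have $\varphi=\theta_i$, so class $i$ wins there. By continuity, it also wins on a neighborhood of $p_i$.
\end{proof}

\end{document}
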